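# Best arm identification via gap-based exploration: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-based exploration identifies a good arm by repeatedly sampling either a leader or its most optimistic rival. Its fixed-budget guarantee, due to (Gabillon et al., 2012), was extended to arbitrary confidence intervals by (Hoffman et al., 2013). In this work we give a short, direct proof of the general theorem, with the same algorithm, constants and probability of error. The three lemmas and one corollary behind the original proof, together with all of their case distinctions, are replaced by computing the length of one interval.

## 1. Introduction

In best arm identification a learner spends a budget of samples on a collection of arms and then names one of them. Only the quality of this last choice matters (Bubeck et al., 2009; Audibert et al., 2010). A natural strategy is to keep a confidence interval for each mean and to sample where the intervals leave the decision most in doubt. The UGapE method of (Gabillon et al., 2012) is of this type. In their Theorem 1, (Hoffman et al., 2013) show that its guarantee holds for any valid intervals that shrink fast enough, including the asymmetric intervals produced by Bayesian models.

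These two papers are the closest to ours, and both rest on the inequality

$$B \le \min(s,\; 2s-\Delta). \tag{1}$$

Here $B$ is the algorithm's current bound on the regret of its leader, and $s$ and $\Delta$ are the interval width and the true gap of the sampled arm. Hoffman et al., following Gabillon et al., first order the endpoints of two intervals (their Lemma B2, two cases) and deduce $B\le s$ (Corollary B2, two cases). They then obtain (1) by asking which arm was sampled and which arm is optimal (Lemma B3, six cases). This pattern remains in use; see Appendix F.1 of the recent preprint arXiv:2612.24989.

Other analyses of related methods do not give the same theorem. The analysis of LUCB (Kalyanakrishnan et al., 2012) and its extension by (Huang et al., 2017) use different leaders and compare intervals with the midpoint of the two best means. The linear bandit methods of (Xu et al., 2018; Réda et al., 2021) also change the leader, and their analogue of (1) has a 3 in place of the 2. The tree search analysis of (Kaufmann & Koolen, 2017) keeps the UGapE rule. For accuracy $\epsilon$, however, it needs the width to fall to $\frac12\max(\Delta,\epsilon)$, whereas the theorem needs only $\max(\frac12(\Delta+\epsilon),\epsilon)$.

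Our contribution is to exhibit $2s-B$ as the length of an interval containing both of the means whose difference is $\Delta$. It is then unnecessary to ask which arm was sampled or which is optimal. To our knowledge this derivation is new, although Kaufmann and Koolen use a related idea when they place the values along a tree path inside one leaf's confidence interval. Inequality (1) itself, the use of an arm's last pull, and the bound on regret by the index all come from Gabillon et al. We prove every step that we use.

Section 2 fixes notation, and Section 3 states the algorithm and the theorem. Section 4 discusses a point that needs care with Bayesian intervals. The complete proof is in Appendix A.

## 2. Problem formulation

There are $K\ge2$ arms, with means $\mu_1,\dots,\mu_K$ that need not be distinct. The gap and the regret of arm $k$ are

$$\Delta_k=\Big|\max_{i\ne k}\mu_i-\mu_k\Big|,\qquad R_k=\max_i\mu_i-\mu_k .$$

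In each of $T>K$ rounds the learner pulls an arm and observes a reward. We write $N_k(t)$ for the number of pulls of arm $k$ in the first $t$ rounds. At the end the learner recommends an arm $\Omega(T)$. For a tolerance $\epsilon>0$, it succeeds if the *simple regret* $R_{\Omega(T)}$ is at most $\epsilon$.

## 3. General gap-based exploration

Before round $t$ the learner holds real numbers $L_k(t)$ and $U_k(t)$, intended as lower and upper bounds on $\mu_k$. They determine a width and an index for each arm,

$$s_k(t)=U_k(t)-L_k(t),\qquad B_k(t)=\max_{i\ne k}U_i(t)-L_k(t).$$

**Algorithm 1** (Gabillon et al., 2012; Hoffman et al., 2013). Ties are broken arbitrarily.

1. Pull every arm once.
2. For $t=K+1,\dots,T$, set
$$J(t)=\arg\min_k B_k(t),\qquad j(t)=\arg\max_{k\ne J(t)}U_k(t),$$
and pull whichever of these two arms has the larger width.
3. Recommend $\Omega(T)=J(\tau)$, where the round $\tau$ minimizes $B_{J(t)}(t)$.

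The definition of $j(t)$ follows the text and proofs of Hoffman et al.; their pseudocode misprints it as an arg min.

The rate at which the intervals shrink is described by strictly decreasing functions $g_k:\mathbb N\to\mathbb R^+$ with

$$s_k(t)\le g_k(N_k(t-1)). \tag{2}$$

The target width for arm $k$ is

$$H_{k\epsilon}=\max\big(\tfrac12(\Delta_k+\epsilon),\,\epsilon\big),$$

and $m_k=g_k^{-1}(H_{k\epsilon})$ is the number of pulls, possibly fractional, that guarantees this width. All that we use about the inverse is

$$m_k\ge0,\qquad g_k(n)\le H_{k\epsilon}\ \text{ for every positive integer } n\ge m_k. \tag{3}$$

This holds for the left inverse on the range of $g_k$, and for any nonnegative, strictly decreasing extension of it: if $g_k(n)>H_{k\epsilon}$, then $n=g_k^{-1}(g_k(n))<m_k$. The original proof relies on the same two properties in its final count.

**Theorem 1** (Hoffman et al., 2013). *Suppose that $\Pr(L_k(t)\le\mu_k\le U_k(t))\ge1-\delta$ for each arm $k$ and each round $t\le T$. If the widths satisfy (2) and $\sum_k g_k^{-1}(H_{k\epsilon})\le T-K$, then Algorithm 1 satisfies*

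$$\Pr(R_{\Omega(T)}\le\epsilon)\ge1-KT\delta .$$

The intervals need not be symmetric, nested in time, or independent across arms. Apart from one union bound the proof is deterministic, so the means may be fixed or drawn from a prior.

## 4. Bayesian confidence intervals

For Gaussian and Bernoulli arms, Hoffman et al. obtain width bounds of the form $g_k(N)=C/\sqrt{N+c_k}$, where $c_k$ depends on the prior. Solving $g_k(N)=H_{k\epsilon}$ gives $N=C^2/H_{k\epsilon}^2-c_k$. When these values are nonnegative they satisfy (3), and Theorem 1 applies just as in that paper.

A strong prior can make such a value negative, in which case it lies outside the domain of $g_k$ and is no longer a number of pulls. One should then use

$$m_k=\max\big(0,\;C^2/H_{k\epsilon}^2-c_k\big),$$

which always satisfies (3). No proof of Theorem 1 can avoid this convention: Appendix B shows that the statement becomes false if negative values are admitted in the sum.

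## 5. Conclusion

We have proved the general fixed-budget guarantee for gap-based exploration without auxiliary lemmas or case analysis. The pigeonhole principle supplies one round in which the sampled arm has reached its target width. In that round an interval of length $2s-B$ contains the two means that define the arm's gap, and this forces the index to be at most $\epsilon$.

## References

J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *Conference on Learning Theory*, 2010.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in multi-armed bandits problems. In *Algorithmic Learning Theory*, 2009.

*From best-arm to best-mode identification.* Preprint, arXiv:2612.24989, 2026.

V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. In *Advances in Neural Information Processing Systems*, 2012.

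M. W. Hoffman, B. Shahriari, and N. de Freitas. Best arm identification via Bayesian gap-based exploration. Preprint, 2013. See also their *Exploiting correlation and budget constraints in Bayesian multi-armed bandit optimization*, arXiv:1303.6746.

R. Huang, M. M. Ajallooeian, C. Szepesvári, and M. Müller. Structured best arm identification with fixed confidence. arXiv:1706.05198, 2017.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *International Conference on Machine Learning*, 2012.

E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1706.02986.

C. Réda, E. Kaufmann, and A. Delahaye-Duriez. Top-$m$ identification for linear bandits. In *Artificial Intelligence and Statistics*, 2021. arXiv:2103.10070.

L. Xu, J. Honda, and M. Sugiyama. A fully adaptive algorithm for pure exploration in linear bandits. In *Artificial Intelligence and Statistics*, 2018. arXiv:1710.05552.

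## A. Proof of Theorem 1

*Proof.* By a union bound, with probability at least $1-KT\delta$ every interval contains its mean in every round. We show that $R_{\Omega(T)}\le\epsilon$ on this event.

**Choosing a round.** Let $n_k=N_k(T)-1$ count the pulls of arm $k$ after initialization. Over the nonempty set of arms with $n_k\ge1$, the $n_k$ sum to $T-K$, while the $m_k$, being nonnegative, sum to at most $T-K$. Hence one of these arms, say $a$, has $n_a\ge m_a$. Let $t>K$ be the round of its last pull and put $s=s_a(t)$. Since $N_a(t-1)=n_a$, (2) and (3) give

$$s\le g_a(n_a)\le H_{a\epsilon}. \tag{4}$$

**Bounding the index in that round.** Drop $t$ from the notation and write $B=B_J=U_j-L_J$. By the sampling rule, $a\in\{J,j\}$ and $s_J,s_j\le s$. By the definition of $j$, some $i\in\{J,j\}$ has the largest upper bound of all arms. As $J$ minimizes the index,

$$B\le B_i\le U_i-L_i\le s. \tag{5}$$

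Thus $U_J-L_J$, $U_j-L_j$ and $U_j-L_J$ are all at most $s$, which is to say that

$$\max(U_J,U_j)\le L_J+s,\qquad \min(L_J,L_j)\ge U_j-s .$$

Consequently no mean lies above the interval

$$W=[\,U_j-s,\ L_J+s\,],$$

and both $\mu_J$ and $\mu_j$ lie in it. One of these two means is $\mu_a$, and the other is a term of $\max_{k\ne a}\mu_k$. So $W$ contains both $\mu_a$ and $\max_{k\ne a}\mu_k$, and their distance is at most its length:

$$\Delta_a\le 2s-B. \tag{6}$$

Combining (4), (5) and (6),

$$\max\big(\tfrac12(\Delta_a+B),\,B\big)\;\le\; s\;\le\;\max\big(\tfrac12(\Delta_a+\epsilon),\,\epsilon\big).$$

The two ends are the same strictly increasing function evaluated at $B$ and at $\epsilon$. Therefore $B\le\epsilon$.

**The recommendation.** Write $\Omega=\Omega(T)=J(\tau)$. For every $k\ne\Omega$, the choice of $\tau$ gives

$$\mu_k-\mu_\Omega\le U_k(\tau)-L_\Omega(\tau)\le B_\Omega(\tau)\le B\le\epsilon .$$

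Hence $R_\Omega\le\epsilon$. □

## B. Negative values of the inverse

This example supports the remark in Section 4 and is not part of the proof. Take $K=2$, $T=3$, $\epsilon=1$ and $(\mu_1,\mu_2)=(2,0)$, so that $H_{1\epsilon}=H_{2\epsilon}=3/2$. In all three rounds use the intervals $[-3,2]$ and $[0,0]$, which are valid with $\delta=0$. Since $N_k(t-1)\le1$ for $t\le3$, condition (2) holds with

$$g_1(N)=\frac{12}{N+1},\qquad g_2(N)=\frac{12}{N+14}.$$

Solving $g_k(N)=3/2$ over the reals gives $7$ and $-6$, which sum to $T-K$. However, $B_1(3)=3$ and $B_2(3)=2$, so the algorithm always recommends arm 2, whose regret is $2>\epsilon$.
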